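# A Sharp Measurement Threshold for Distributed Outlier Detection by Linear Sketches on Noisy Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a vector of $N$ values is spread additively over many nodes, its outliers can be found from a linear sketch: each node sends $M$ measurements of its slice, and an aggregator decodes their sum. In real data the ordinary values scatter around an unknown mode. We ask how small $M$ can be, over all matrices and all decoders, if the $k$ outliers of such data must be identified exactly.

We give an explicit threshold $M^*$ for every profile of outlier magnitudes. We assume a fixed relative gap between the outliers and the other values, and that $M^*$ is $\omega(\log N)$, $\Omega(k\log N)$ and at most $N^{1-\Omega(1)}$. With $(1-\varepsilon)M^*$ real-valued measurements, every non-adaptive linear sketch fails on some input with probability bounded away from zero. With $(1+\varepsilon)M^*$ measurements, one sparse random matrix, which does not depend on the profile, succeeds with probability tending to one. Its decoder is told only $k$ and a bound on the energy of the ordinary values. For polynomially bounded dynamic range it uses $N\,\mathrm{polylog}\,N$ arithmetic operations.

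## 1. INTRODUCTION

Many analytics jobs add up a score for each key over logs held at different sites, and then keep the few keys whose totals are unusual. Yan et al. [23] describe such a job in a web search engine. Most totals lie near an unknown mode, the analyst wants the $k$ keys farthest from it, and the local slices need not reveal which keys these are. In their protocol each site sends $M$ random linear measurements, and the aggregator decodes the sum with BOMP, a variant of orthogonal matching pursuit (OMP). Linearity makes it easy to absorb new data and to add or remove sites.

The cost of this protocol is $M$. The analysis in [23] assumes that all ordinary keys equal the mode exactly, and it rests on two conjectures. Their production data only concentrates around the mode, and for that data they choose $M$ by experiment. Later sketches handle such data with guarantees of the form $O(k\log N)$ [4]. In this paper we determine, to first order, the best $M$ that any linear sketch can achieve.

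There are three obstacles. 1) Outliers interfere with one another. Rescaling columns can reduce the interference, but the best scaling depends on magnitudes that the nodes do not know. 2) Every outlier must be found, so a small average error is not enough. We need the correct error for all $N$ keys at once. 3) A lower bound must cover matrices with correlated columns, for which a large expected number of errors does not imply that an error is likely.

We address the first with spatial coupling [8, 15], which lets decoding start at the end of a chain and travel along it. We address the second by cross-fitting [5]. For the third, we show that one outlier can be weakened without any linear sketch reliably detecting the change.

Our contributions are as follows. They hold for a fixed gap and in the range of $M^*$ stated in the abstract.

- We give the threshold $M^*$ for every profile of outlier magnitudes (Theorem 1). For example, let $k=N^\theta$ outliers deviate from the mode by at least $a$. Let every other key deviate by at most $\gamma a$, with total squared deviation at most $ka^2/S$. For fixed $\theta,\gamma\in(0,1)$ and $S>0$,
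$$M^*=(2+o(1))\,k\ln N\cdot\max\left\{\frac{1-\theta}{\ln(1+S)},\ \frac{(1+\sqrt\theta)^2}{S},\ \frac{4\theta}{(1-\gamma)^2S}\right\}.\tag{1}$$

- We attain $(1+\varepsilon)M^*$ with a matrix that depends only on $N$, $M$ and $\varepsilon$ and has $O(\log^3N)$ nonzeros per column. The decoder needs $k$ and the energy bound, but not the magnitudes. The ordinary values need not be random, and the unknown mode costs one measurement.

- We prove that no non-adaptive linear sketch with $(1-\varepsilon)M^*$ rows has vanishing error. This holds even if the sketch is designed for the given profile and its decoder has unlimited time.

Section 2 defines the problem and the threshold. Section 3 gives the algorithm and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 derives costs and consequences, Section 7 reviews related work, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Distributed Outlier Detection

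Node $l$ holds $x^{(l)}\in\mathbb R^N$, and the aggregate is $x=\sum_l x^{(l)}$. Fix a gap parameter $\gamma\in(0,1)$. A *profile* is a list $0<a_1\le\dots\le a_k$, weakest first.

**Definition 1 (concentrated data).** *A vector $x$ belongs to $\mathcal X(a,V,\gamma)$, where $V>0$, if there are a mode $b\in\mathbb R$ and a set $O$ of $k$ keys such that*

- *the $j$-th smallest of the deviations $|x_i-b|$, $i\in O$, is at least $a_j$;*
- *$|x_i-b|\le\gamma a_1$ for all $i\notin O$;*
- *$\sum_{i\notin O}(x_i-b)^2\le V$.*

The keys in $O$ are the *outliers*, and the others form the *bulk*.

**Definition 2 (linear scheme).** *A linear scheme consists of a random real $M\times N$ matrix $\Phi$, drawn independently of $x$, and a decoder that maps $(\Phi,\Phi x)$ to a set of keys. It succeeds if that set is $O$.*

Put $\kappa=1+V/a_1^2$. The threshold is $M^*=\max\{M_1,M_2,M_3\}$, where

$$M_1=\max_{j\le k}\frac{2j\ln(N/k)}{\ln\big(1+(a_1^2+\dots+a_j^2)/V\big)},$$

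$$M_2=\max_{j\le k}\frac{2V(\sqrt{\ln N}+\sqrt{\ln j})^2}{a_j^2},\qquad M_3=\max_{j\le k}\frac{2V(\sqrt{\ln\kappa}+\sqrt{\ln j})^2}{(a_j-\gamma a_1)^2}.$$

The term $M_1$ pays for the information needed to name the $j$ weakest outliers. The term $M_2$ separates them from the keys near the mode. The term $M_3$ separates them from the bulk keys just below the gap.

We let $N\to\infty$ and allow $k$, $a$, $V$ and $x$ to depend on $N$. For a fixed $\varepsilon\in(0,1/2)$, our regime is

$$M^*/\ln N\to\infty,\qquad \varepsilon k\ln N\le M^*\le N^{1-\varepsilon}.\tag{2}$$

Since $M^*\ge 2V\ln N/a_1^2$, the condition $\varepsilon k\ln N\le M^*$ holds whenever $ka_1^2\le 2V/\varepsilon$. The other outliers may be arbitrarily large. Under (2), two valid modes differ by at most $2\sqrt{V/(N-2k)}=o(a_1)$, so $O$ is unique for large $N$.

### 2.2 Gaussian Estimates

Besides the inequalities of Chernoff, Bernstein and Fano, we use two standard facts. Unmarked norms are Euclidean norms or operator norms.

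**(G1)** [7] With probability at least $1-2\exp(-t^2/2)$, all singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt p$.

**(G2)** [1] For independent standard normal $Z_i$ and real $c_i$,
$$\mathbb P\Big\{\Big|\sum_i c_i(Z_i^2-1)\Big|>2\|c\|\sqrt t+2\|c\|_\infty t\Big\}\le2\exp(-t).$$

## 3. ALGORITHM

The construction uses the constants
$$\zeta=\varepsilon/40,\quad q=1+\zeta,\quad J=\lceil1/\zeta\rceil+1,\quad w=\lceil \exp(4/\varepsilon)/\zeta\rceil,\quad G=\lceil w/\zeta\rceil.$$
Let $H$ be the smallest power of $q$ that is at least $\exp(4/\varepsilon)$. Note that $q^{15}\le1+\varepsilon$.

### 3.1 Distributed Compression

**Mode row.** One row averages $\lceil\ln N\rceil$ independent uniformly random coordinates. Its measurement is denoted $\hat b$.

**Buckets, blocks and folds.** The other rows are divided into $B=\lceil M/\ln^3N\rceil$ *buckets*. A bucket has $G+w-1$ *blocks*. Each block has $n$ rows in each of $J$ *folds*, where
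$$n=\left\lfloor\frac{M-1}{B(G+w-1)J}\right\rfloor.$$

**Columns.** Each key independently picks a uniform bucket and a uniform *group* $g\in\{1,\dots,G\}$. It is *attached* to blocks $g,\dots,g+w-1$ of its bucket. Its column has independent $\mathcal N(0,1)$ entries in those blocks and zeros in all other blocks. Blocks near the ends of a bucket therefore carry fewer keys.

**Aggregation.** As in [23], all nodes use the same $\Phi$, and the aggregator adds their sketches to obtain $\Phi x$. Subtracting $\hat b\,\Phi\mathbf 1$ gives the sketch $y=\Phi u$ of the centered vector $u=x-\hat b\mathbf 1$.

### 3.2 Recovery Algorithm

The decoder uses
$$\ell=\ln(N/M),\qquad p=(J-1)n,\qquad \beta=\frac{M}{2\ell q^9},\qquad \lambda_0=\sqrt{qV/\beta}.$$
A *level* is a number $\lambda_0q^t$ with $t\in\{0,1,2,\dots\}$.

Let $\psi_\lambda$ be the firm thresholding function [11]. It is odd, vanishes on $[0,\lambda]$, is the identity on $[q\lambda,\infty)$, and is linear in between. It is $(q/\zeta)$-Lipschitz, and
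$$|t-\psi_\lambda(t)|\le |t|\cdot\mathbf 1\{|t|<q\lambda\}.$$

Algorithm 1 works on one bucket with one fold left out. Each group has its own level. The algorithm lowers a level when the residuals of that group's blocks show that the noise is small enough, and it gives more weight to quiet blocks.

**Algorithm 1: Cancel**

*Input:* for each block $r$, the matrix $\Phi_r$ of its $p$ remaining rows, and $y_r=\Phi_ru$.

1. Set $\hat z=0$. Set $\lambda_1,\dots,\lambda_G$ to the smallest level whose square is at least $2\sum_r\|y_r\|^2/p$.
2. Put $\lambda_{\max}=\max_{1\le g\le G}\lambda_g$, $\ \lambda_*=\max\{\lambda_0,\lambda_{\max}/H\}$ and $\nu=\zeta w\beta\lambda_*^2/(4BG)$.
3. For each block, compute $\rho_r=y_r-\Phi_r\hat z$ and $v_r=\nu\big(\lfloor\|\rho_r\|^2/(p\nu)\rfloor+2\big)$.
4. Find a group $g$ with $\lambda_g>\lambda_*$ and $p\lambda_g^2\sum_{r=g}^{g+w-1}1/v_r\ge2\ell q^5$. If there is none, return $\hat z$.
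5. Replace $\lambda_g$ by $\lambda_g/q$. For $g\le r<g+w$, take weights $\omega_r$ proportional to $1/v_r$ and summing to one.
6. For each key $i$ in group $g$, replace $\hat z_i$ by $\psi_{\lambda_g}\big(\hat z_i+\sum_r\omega_r(\Phi_r^{\mathrm T}\rho_r)_i/p\big)$. Go to step 2.

Algorithm 2 corrects each estimate with the fold that was left out.

**Algorithm 2: Recover**

*Input:* the sketch, $k$ and $V$.

1. For each fold $f$, run Algorithm 1 in every bucket without fold $f$. Collect the results in $\hat z^f\in\mathbb R^N$.
2. Let $\Phi^f$ and $y^f$ be the rows and measurements of fold $f$. Compute
$$\hat x=\hat b\mathbf 1+\frac1J\sum_{f=1}^J\Big(\hat z^f+\frac1{wn}(\Phi^f)^{\mathrm T}(y^f-\Phi^f\hat z^f)\Big).$$
3. Return the $k$ keys with the largest *scores* $|\hat x_i-\hat b|$.

## 4. THEORETICAL ANALYSIS

**THEOREM 1.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$, and assume (2).*

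*(a) If $(1+\varepsilon)M^*\le M\le2N^{1-\varepsilon}$, then for every $x\in\mathcal X(a,V,\gamma)$, Algorithm 2 returns $O$ with probability $1-o(1)$.*

*(b) There is $c_0=c_0(\varepsilon,\gamma)>0$ such that, for large $N$, every linear scheme with $M\le(1-\varepsilon)M^*$ fails with probability at least $c_0$ on some $x\in\mathcal X(a,V,\gamma)$.*

Part (a) follows from an estimation guarantee that needs no gap. Once there are enough measurements to name the outliers, the errors obey the bounds for Gaussian noise of variance about $V/M$, however large the outliers are.

**THEOREM 2.** *Fix $\varepsilon\in(0,1/2)$ and $\eta>0$. Let $M/\ln N\to\infty$ and $M\le2N^{1-\varepsilon}$. Let $x\in\mathbb R^N$ and $b\in\mathbb R$. Let $O$ be a possibly empty set of $k\le M/(\varepsilon\ln N)$ keys, whose deviations from $b$ are $a_1\le\dots\le a_k$. Suppose that $\sum_{i\notin O}(x_i-b)^2\le V$ and*
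$$\ln\big(1+(a_1^2+\dots+a_j^2)/V\big)\ge(1+\varepsilon)\,2j\ell/M\qquad(1\le j\le k).\tag{3}$$
*Then for any fixed ordering $i_1,\dots,i_N$ of the keys, with probability $1-o(1)$ we have $|\hat b-b|\le2\sqrt{V/N}$ and*
$$|\hat x_{i_j}-x_{i_j}|\le\sqrt{2V/M}\,\Big((1+\varepsilon/4)\sqrt{\ln j}+\eta\sqrt{\ln N}\Big)\qquad(1\le j\le N).$$

The proof shows that hashing spreads the data evenly, that Algorithm 1 stays close to an ideal iterate, and that it cannot stop early. We then analyze the correction step.

Throughout, $\eta$ is a sufficiently small constant and $N$ is large in terms of $\eta$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\varepsilon$ but not on $\eta$. An event has *overwhelming probability* if it fails with probability below $N^{-C}$ for every fixed $C$ and large $N$.

Put $s=p/\ell$. The definitions give $\ell=\Theta(\ln N)$ and
$$s\to\infty,\quad JnBG\ge M/q^2,\quad pBG\ge M/q^3,\quad\beta=\Theta(Bs),\quad q^3k/\beta\le3/\varepsilon.\tag{4}$$

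### 4.1 Centering and Hashing

With probability $1-o(1)$ the mode row samples no outlier. Given this, $\hat b$ has mean $\bar x$, the bulk average, and variance at most $V/((N-k)\ln N)$. Hence $N(\hat b-\bar x)^2=o(V)$ with probability $1-o(1)$. We also have $|\bar x-b|\le\sqrt{V/(N-k)}$ and $\sum_{i\notin O}(x_i-\bar x)^2\le V$. It follows that
$$|\hat b-b|\le2\sqrt{V/N},\qquad\sum_{i\notin O}u_i^2\le qV=\beta\lambda_0^2.$$
We condition on such a value of $\hat b$, so $u$ is now fixed.

By (3), $a_1^2\ge2\ell V/M$, so $|\hat b-b|=o(a_1)$. Centering therefore shrinks each squared outlier deviation by a factor of at most $q$. Let $\Sigma_j$ be the sum of the $j$ smallest values $u_i^2$ with $i\in O$. Using $\ln(1+t/q^2)\ge q^{-2}\ln(1+t)$ and $1+\varepsilon\ge q^{15}$, we get
$$\ln\Big(1+\frac{\Sigma_j}{\beta\lambda_0^2}\Big)\ge\frac{q^4j}{\beta}\qquad(1\le j\le k).\tag{5}$$
In particular, every outlier has $|u_i|\ge q^2\lambda_0$.

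Define
$$A=\{i:|u_i|\ge\zeta\lambda_0/6\},\qquad F(\lambda)=\beta\lambda_0^2+\sum_{i\in O,\ |u_i|<q\lambda}u_i^2.$$
Then $|A|\le k+36\beta/\zeta^2=O(Bs)$, and $F(\lambda)=O(Bs\lambda^2)$ at every level. Call a level $\lambda$ *occupied* if some key has $\lambda/N^3\le|u_i|\le q\lambda$. There are $O(N\ln N)$ occupied levels.

**Lemma 1.** *With probability $1-o(1)$, every bucket has at most $2N/B$ keys, of which $O(s)$ lie in $A$. Moreover, for every group of every bucket and every level $\lambda$,*
$$\sum_{i\text{ in the group},\ |u_i|<q\lambda}u_i^2\le\frac{F(\lambda)}{BG}+\eta s\lambda^2.$$

*Proof.* The inequality is immediate at unoccupied levels. At any level, its left side divided by $\lambda^2$ is a sum of independent variables in $[0,q^2]$, with mean at most $F(\lambda)/(BG\lambda^2)=O(s)$.

If $B>1$, then $s=\Theta(\ln^2N)$. The Bernstein and Chernoff bounds give each claim with overwhelming probability, and a union bound finishes the proof.

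If $B=1$, the claims about counts are trivial. The variances of the normalized sums, added over all levels, are at most
$$\sum_i\ \sum_{\text{levels }\lambda>|u_i|/q}\frac{u_i^4}{\lambda^4}=O\Big(\sum_i\min\{1,u_i^2/\lambda_0^2\}\Big)=O(k+\beta)=O(s).$$
By Chebyshev's inequality, the total failure probability is $O(1/(\eta^2s))=o(1)$. ∎

We condition on a hashing that satisfies Lemma 1.

### 4.2 Accuracy of the Iterates

Fix a bucket and a left-out fold, and restrict all vectors and $A$ to that bucket. A *state* is a list of levels $(\lambda_1,\dots,\lambda_G)$ whose ratios are at most $H$. Algorithm 1 always holds a state.

For a state, the *ideal iterate* is $z_i=\psi_{\lambda_g}(u_i)$ for $i$ in group $g$. Its remainder is $e=u-z$. Given the state, neither depends on the Gaussian entries. The vector $z$ is supported in $A$, and Lemma 1 gives $\|e\|^2=O(s\lambda_{\max}^2)$.

A superscript $[r]$ denotes restriction to the keys attached to block $r$. For a group $g$ and weights $\omega$ on its blocks, let $T=\sum_r\omega_r\Phi_r^{\mathrm T}\Phi_r/p$.

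**Lemma 2.** *Fix a finite set of weight vectors. With overwhelming probability, the following hold for all blocks, groups, states and these weights.*

*(i) If $I$ is a set of keys attached to block $r$ with $|I\setminus A|\le(G+1)\eta s$, then the submatrix with columns $I$ satisfies $\|\Phi_{r,I}^{\mathrm T}\Phi_{r,I}/p-\mathrm{Id}\|=O(\sqrt\eta)$.*

*(ii) $\big|\|\Phi_re\|^2/p-\|e^{[r]}\|^2\big|\le\eta s\lambda_{\max}^2$, and $\|\Phi_ru\|^2/p$ is within a factor of two of $\|u^{[r]}\|^2$.*

*(iii) Let $\lambda=\lambda_g/q$, and suppose that $\sum_r\omega_r^2\|e^{[r]}\|^2\le p\lambda^2/(2\ell q^3)$. Then on group $g$ we can write $Te-e=\xi+d$, where $\xi$ vanishes on $A$, $\|\xi\|_\infty\le\lambda/\sqrt q$ and $\|d\|\le\eta\sqrt s\,\lambda$.*

*Proof.* (i) It suffices to treat sets that contain all attached keys of $A$. There are at most $(N+1)^{(G+1)\eta s}=\exp(O(\eta p))$ such sets, each of size $O(s)=o(p)$. Apply (G1) with $t$ a large constant multiple of $\sqrt{\eta p}$, and recall that $p/\ln N\to\infty$.

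For (ii) and (iii), first suppose that $\lambda_{\max}$ is unoccupied. Then $\|e\|\le\lambda_{\max}/N^2$. By (G1), $\|\Phi_r\|^2/p\le N$ with overwhelming probability, and the claims about $e$ follow with $\xi=0$. Only $O(N\ln N)$ other states exist, so we may now fix one.

Claim (ii) is chi-squared concentration. For (iii), let $\hat e_r$ be the unit vector along $e^{[r]}$, and split $\Phi_r$ along $\hat e_r$ and its orthogonal complement. On the attached keys this gives
$$\Phi_r^{\mathrm T}\Phi_re=\big(\chi_r^2-\chi_r\langle Z_r,\hat e_r\rangle\big)e^{[r]}+\chi_r\|e^{[r]}\|Z_r.$$
Here $\chi_r^2$ is chi-squared with $p$ degrees of freedom, $Z_r$ is standard Gaussian, and all of these are independent. If $e^{[r]}=0$, any unit vector serves as $\hat e_r$.

Thus, on group $g$,
$$Te-e=\alpha e+\sigma Z,\qquad \sigma^2=\sum_r\omega_r^2\chi_r^2\|e^{[r]}\|^2/p^2,$$
where $Z$ is standard Gaussian and $\alpha=\sum_r\omega_r(\chi_r^2-\chi_r\langle Z_r,\hat e_r\rangle)/p-1$. With overwhelming probability, $\sigma^2\le\lambda^2/(2\ell q^2)$ and $|\alpha|$ is below any given positive constant. In particular, $\|\alpha e\|\le\eta\sqrt s\,\lambda/2$.

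Set $\xi_i=\sigma Z_i$ if $i\notin A$ and $Z_i^2\le2q\ell$, and set $\xi_i=0$ otherwise. Then $\|\xi\|_\infty\le\lambda/\sqrt q$. The bound on $d$ follows once we show that
$$\sum_{i\in A}Z_i^2+\sum_iZ_i^2\,\mathbf 1\{Z_i^2>2q\ell\}\le\eta^2p/2.$$
The first sum has $o(p)$ terms, so by (G2) it is at most $\eta^2p/4$ with overwhelming probability. For the second, put $t=(1-q^{-1/2})/2$. Then
$$\mathbb E\big[\exp(tZ_i^2)\,\mathbf 1\{Z_i^2>2q\ell\}\big]=q^{1/4}\,\mathbb P\{Z_i^2>2\sqrt q\,\ell\}\le2\exp(-\sqrt q\,\ell).$$
There are at most $2N/B=O(p\exp(\ell))$ terms. The moment generating function of the second sum at $t$ is therefore $\exp(o(p))$. By Markov's inequality, this sum is also at most $\eta^2p/4$ with overwhelming probability. ∎

**Lemma 3.** *With overwhelming probability, the following holds after every execution of step 3. In each group $g$, the error $\delta=\hat z-z$ has at most $\eta s$ nonzeros outside $A$ and has squared norm at most $\eta s\lambda_g^2$. Moreover,*
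$$\|e^{[r]}\|^2\le v_r\le\|e^{[r]}\|^2+3\nu\qquad\text{for all }r.\tag{6}$$

*Proof.* We use induction on the event of Lemma 2. By (ii), the initial level is at least $\|u\|_\infty$, so initially $z=\hat z=0$.

Suppose the claim about $\delta$ holds. Since $\rho_r=\Phi_re-\Phi_r\delta$, parts (i) and (ii) give
$$\big|\|\rho_r\|^2/p-\|e^{[r]}\|^2\big|=O(\sqrt\eta\,s\lambda_{\max}^2).$$
Because $\nu=\Theta(s\lambda_{\max}^2)$, this is at most $\nu$ for small $\eta$, which proves (6). It also shows that each $v_r/\nu$ is an integer bounded by a constant. So the weights come from a fixed finite set, and this is the set we use in Lemma 2.

Now let group $g$ be updated, with new level $\lambda=\lambda_g/q$. By (6) and the test in step 4,
$$\sum_r\omega_r^2\|e^{[r]}\|^2\le\Big(\sum_r1/v_r\Big)^{-1}\le\frac{p\lambda^2}{2\ell q^3},$$
so (iii) applies. On group $g$, the argument of $\psi_\lambda$ in step 6 is
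$$\hat z+T(e-\delta)=u+\xi+d',\qquad d'=d-(T\delta-\delta).$$
By (i), every set $I$ of keys in group $g$ with $|I\setminus A|\le\eta s$ satisfies
$$\|d'_I\|\le\eta\sqrt s\,\lambda+O(\sqrt\eta)\|\delta\|=O(\eta\sqrt s\,\lambda).\tag{7}$$

For $i\notin A$ we have $|u_i+\xi_i|\le\zeta\lambda/6+\lambda/\sqrt q\le(1-\zeta/6)\lambda$. Such a key receives a nonzero value only if $|d'_i|\ge\zeta\lambda/6$. If $\lfloor\eta s\rfloor$ keys did so, then (7) would give $\lfloor\eta s\rfloor=O(\eta^2s)$, which is false for small $\eta$. This proves the new support bound.

Finally, $\psi_\lambda(u_i+\xi_i)=\psi_\lambda(u_i)$ for every key in the group. Indeed, $\xi_i=0$ on $A$, and both sides vanish outside $A$. So the new error at $i$ is at most $(q/\zeta)|d'_i|$. Applying (7) to the support of the new error bounds its squared norm by $O(\eta^2s\lambda^2)\le\eta s\lambda^2$. ∎

### 4.3 Progress along the Chain

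The next lemma shows that the information condition (5) is enough to keep the algorithm moving. Its proof is a discrete form of the shift argument for threshold saturation [24].

**Lemma 4.** *On the event of Lemma 3, Algorithm 1 ends with $\lambda_g=\lambda_0$ for every $g$.*

*Proof.* Each pass lowers a level, so the algorithm ends. Suppose it ends with $\lambda_{\max}>\lambda_0$. Then also $\lambda_{\max}>\lambda_*$.

Let $\bar\lambda_g=\max\{\lambda_*,\lambda_1,\dots,\lambda_g\}$. Extend this by $\bar\lambda_g=\lambda_*$ for $g\le0$ and $\bar\lambda_g=\lambda_{\max}$ for $g>G$. Let $j_g$ count the outliers with $|u_i|<q\bar\lambda_g$. With $\Sigma_0=0$, put
$$E_g=\beta\lambda_*^2+\Sigma_{j_g},\qquad W_r=\frac1w\sum_{g=r-w+1}^rE_g.$$
Both sequences are nondecreasing, with $W_0=E_0$ and $W_{G+w-1}=E_G$.

We have $F(\lambda_g)\le E_g$, and $w\eta s\lambda_{\max}^2\le\nu$ for small $\eta$. Lemma 1 and (6) therefore give
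$$v_r\le\frac{wW_r}{BG}+4\nu\le\frac{qwW_r}{BG}.$$
Every group with $\lambda_g>\lambda_*$ fails the test in step 4. By (4), such a group satisfies
$$\frac{\lambda_g^2}{w}\sum_{r=g}^{g+w-1}\frac1{W_r}<\frac{2\ell q^6}{pBG}\le\frac1\beta.\tag{8}$$
Applying (8) to a group at level $\lambda_{\max}$, and using $W_r\le E_G$, we get
$$E_G>\beta\lambda_{\max}^2.\tag{9}$$

If $E_g>E_{g-1}$, then $\lambda_g=\bar\lambda_g>\lambda_*$ and $E_g-E_{g-1}\le q^2\lambda_g^2(j_g-j_{g-1})$. Multiply (8) by $(E_g-E_{g-1})/\lambda_g^2$, add over these $g$, and exchange the two sums. The result is
$$\sum_{r=1}^{G+w-1}\frac{W_r-W_{r-1}}{W_r}\le\frac{q^2j_G}{\beta}.$$

Each increment $W_r-W_{r-1}$ is at most $E_G/w$. So $W_r\le qt$ whenever $t\in[W_{r-1},W_r]$ and $t\ge E_G/(\zeta w)$. The left side is therefore at least
$$\frac1q\int_{\max\{E_0,\,E_G/(\zeta w)\}}^{E_G}\frac{dt}t\ \ge\ \frac1q\min\Big\{\ln\frac{E_G}{E_0},\ \frac4\varepsilon\Big\}.$$
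Since $q^3j_G/\beta\le3/\varepsilon$ by (4), we conclude that
$$\ln(E_G/E_0)\le q^3j_G/\beta\le3/\varepsilon.\tag{10}$$

Suppose $\lambda_*=\lambda_0$. Then $j_0=0$ and $E_0=\beta\lambda_0^2$, and (9) forces $j_G\ge1$. Now (10) contradicts (5) at $j=j_G$.

Otherwise $\lambda_*=\lambda_{\max}/H$, and $E_0\le(\beta+q^2k)\lambda_*^2\le(1+3/\varepsilon)\beta\lambda_*^2$. By (9),
$$E_G/E_0>H^2/(1+3/\varepsilon)\ge\exp(5/\varepsilon),$$
which contradicts (10). ∎

### 4.4 Success Probability

*Proof of Theorem 2.* Lemmas 3 and 4 hold for all buckets and folds at once. All runs therefore end with the same ideal iterate $z=\psi_{\lambda_0}(u)$, which does not depend on the Gaussian entries. Put $e=u-z$ and $\delta^f=\hat z^f-z$.

We have $F(\lambda_0)=qV$ and $s\lambda_0^2=\Theta(V/B)$. For small $\eta$, every block of every bucket satisfies
$$\|e^{[r]}\|^2\le\frac{q^2wV}{BG},\qquad\|(\delta^f)^{[r]}\|^2=O(\eta V/B),$$
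and $e_i^2\le q^2\lambda_0^2=o(V/B)$ for every key.

Consider $D$ rows from the blocks attached to a key $i$. Let $h$ be a vector independent of those rows, with $\|h^{[r]}\|^2\le v$ in each of these blocks. Define
$$X_i(h)=\frac1D\sum_{\text{rows }m}\Phi_{mi}(\Phi h)_m-h_i.$$
A term from block $r$ has the law of $c_+Z^2-c_-Z'^2$, where $Z,Z'$ are independent standard normals and $c_\pm=(\|h^{[r]}\|\pm h_i)/2$. So (G2) gives
$$\mathbb P\Big\{|X_i(h)|>\sqrt{2(v+h_i^2)t/D}+2\sqrt v\,t/D\Big\}\le2\exp(-t).\tag{11}$$

Since $u-\hat z^f=e-\delta^f$, step 2 of Algorithm 2 gives
$$\hat x_i-x_i=X_i(e)-\frac1J\sum_fX_i^f(\delta^f).$$
Here $X_i$ uses all $Jwn$ rows attached to $i$, and $X_i^f$ uses the $wn$ rows in fold $f$.

For the first term, $v/D\le q^4V/M$ by (4). Apply (11) to key $i_j$ with $t_j=\ln j+\eta\ln N=o(D)$. We obtain
$$|X_{i_j}(e)|\le q^3\sqrt{2Vt_j/M}\qquad\text{for all }j,$$
except with probability $2N^{-\eta}\sum_{j\le N}1/j=o(1)$.

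For the other terms, $\delta^f$ is independent of fold $f$. Apply (11) conditionally on the other folds, with $t=2\ln N$. With probability $1-o(1)$, all these terms are $O(\sqrt{\eta V\ln N/M})$.

The total error at $i_j$ is thus at most $\sqrt{2V/M}\,\big(q^3\sqrt{\ln j}+O(\sqrt{\eta\ln N})\big)$. We have $q^3\le1+\varepsilon/4$. The algorithm does not depend on $\eta$, so we may take $\eta$ as small as we wish. ∎

*Proof of Theorem 1(a).* By (2), $k\le M/(\varepsilon\ln N)$. Condition (3) holds for the actual deviations, because $M\ge(1+\varepsilon)M_1$ and $\ell\le\ln(N/k)$.

Put $\sigma=(1+\varepsilon/4)\sqrt{2V/M}$ and $c=1-(1+\varepsilon/4)/\sqrt{1+\varepsilon}>0$. The definitions of $M_2$ and $M_3$ give
$$\sigma(\sqrt{\ln N}+\sqrt{\ln j})\le(1-c)a_j,\qquad\sigma(\sqrt{\ln\kappa}+\sqrt{\ln j})\le(1-c)(a_j-\gamma a_1).$$
Let $\Theta_0=\max\{\sigma\sqrt{\ln N},\ \gamma a_1+\sigma\sqrt{\ln\kappa}\}$. We apply Theorem 2 to two orderings.

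First list the outliers from weakest to strongest. The $j$-th has score at least
$$a_j-\sigma\sqrt{\ln j}-(\eta+o(1))a_1\ge\Theta_0+\big(c(1-\gamma)-\eta-o(1)\big)a_1.$$

Next list the bulk by decreasing deviation. The $j$-th bulk key deviates by at most $\min\{\gamma a_1,\sqrt{V/j}\}$. If $j\le\kappa\ln N$, then $\sigma\sqrt{\ln j}\le\sigma\sqrt{\ln\kappa}+o(a_1)$. If $j>\kappa\ln N$, then its deviation is $o(a_1)$. In both cases its score is at most $\Theta_0+(\eta+o(1))a_1$.

Taking $\eta<c(1-\gamma)/2$ places every outlier above every bulk key. ∎

## 5. LOWER BOUND

We now prove Theorem 1(b). In this section $\eta>0$ is a constant that is small in terms of $\varepsilon$ and $\gamma$.

### 5.1 Hard Inputs

We place values $\mu_1,\dots,\mu_K$ on uniformly random distinct keys $\pi(1),\dots,\pi(K)$. We then add independent $\mathcal N(0,(1-2\eta)V/N)$ noise to all $N$ keys. The first $k$ values satisfy $|\mu_t|\ge(1+\eta)a_t$. Any further values are *decoys*. They equal $(1-\eta)\gamma a_1$, and there are at most $\eta V/a_1^2$ of them.

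By (2), with probability $1-o(1)$ all noise entries are $o(a_1)$ and the bulk energy is at most $(1-\eta+o(1))V$. The vector then lies in $\mathcal X(a,V,\gamma)$, with $b=0$ and $O=\{\pi(1),\dots,\pi(k)\}$.

It therefore suffices to bound the average failure probability for a fixed matrix and decoder. Adding rows and making invertible row operations loses no information. So we may assume that $\Phi$ has exactly $M=\lfloor(1-\varepsilon)M^*\rfloor$ orthonormal rows. By (2), both $k$ and the number of decoys are at most $M$.

Let $\varphi_i$ be column $i$ multiplied by $\sqrt{N/M}$. After rescaling, the decoder observes
$$h\sum_t\mu_t\varphi_{\pi(t)}+Z,\qquad h=\sqrt{\frac{M}{(1-2\eta)V}},\qquad Z\sim\mathcal N(0,\mathrm{Id}_M).$$
Orthonormality of the rows gives
$$\sum_i\|\varphi_i\|^2=N,\qquad\sum_{i,i'}\langle\varphi_i,\varphi_{i'}\rangle^2=N^2/M.\tag{12}$$

Call a key *light* if $\|\varphi_i\|^2\le1+\eta$. By (12), at least $\eta N/2$ keys are light. Put $d_t=\varphi_{\pi(t)}$ if $\pi(t)$ is light, and $d_t=0$ otherwise.

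### 5.2 Hiding a Perturbation

Put $c=\varepsilon(1-\gamma)/7$ and
$$\tau(m)=\frac{\big(\sqrt{2\ln m}-c\sqrt{2\ln N}\big)_+}{\sqrt{1+\eta}}.$$
Changing one of $m$ planted amplitudes by at most $\tau(m)$ cannot turn a rare event into a likely one.

**Lemma 5.** *Let $W\subseteq\{1,\dots,K\}$ have $m$ elements, where $1\le m\le M$. Let $t^*$ be uniform in $W$ and independent of everything else. Put $Z'=Z+\tau d_{t^*}$, where $|\tau|\le\tau(m)$. Let $\mathcal E\subseteq\mathbb R^M$ be determined by $\pi$ and by additional independent randomness. Then for every fixed $C>0$,*
$$\mathbb P\{Z'\in\mathcal E\}\le(C+1)\,\mathbb P\{Z\in\mathcal E\}+3/C+o(1),$$
*uniformly over $\Phi$ and $\mathcal E$.*

*Proof.* We may assume $\tau\ne0$. Then $(1+\eta)\tau^2/2\le\ln m-c^2\ln N$. Given $\pi$, the density of $Z'$ relative to $Z$ is
$$R(z)=\frac1m\sum_{t\in W}\exp\big(\tau\langle d_t,z\rangle-\tau^2\|d_t\|^2/2\big).$$
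It suffices to show that $\mathbb P\{R(Z')>C+1\}\le3/C+o(1)$.

Call $t$ *close* if $t=t^*$ or $|\langle d_t,d_{t^*}\rangle|>\tau^{-2}$. Given $\pi$ and $t^*$, the exponential term of any other $t$, evaluated at $Z'$, has mean $\exp(\tau^2\langle d_t,d_{t^*}\rangle)<3$. By Markov's inequality, these terms contribute more than $C$ to $R(Z')$ with probability at most $3/C$.

By (12), the expected number of close indices is at most $1+2m\tau^4/M=O(\ln^2N)$. Closeness does not depend on $Z$. So with probability $1-o(1)$ there are at most $\ln^3N$ close indices, and each has $|\langle d_t,Z\rangle|\le\ln\ln N$.

Since $\langle d_t,d_{t^*}\rangle-\|d_t\|^2/2\le\|d_{t^*}\|^2/2$, each close term is then at most
$$\exp\big(|\tau|\ln\ln N+(1+\eta)\tau^2/2\big)\le mN^{-c^2+o(1)}.$$
The close terms therefore contribute $o(1)$ to $R(Z')$. ∎

Let $\mathcal E$ be the set of noise vectors on which the decoder fails, and take $C$ large. Lemma 5 shows that a constant failure probability after the perturbation implies a constant failure probability before it.

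### 5.3 Failure Probability

*Proof of Theorem 1(b).* In each case, let $j$ attain the relevant maximum.

**Case $M^*=M_1$.** We use the Gaussian channel argument of [18], applied to a subset of the outliers as in [14]. Take $\mu_t=\pm(1+\eta)a_t$ with independent uniform signs, and no decoys. Reveal the positions and signs for $t>j$. The unknown set is uniform among $\binom{N-k+j}{j}\ge(N/k)^j$ possibilities.

By (12) and the random signs, the unknown part of the signal has expected squared norm $h^2(1+\eta)^2\sum_{t\le j}a_t^2$. The Gaussian capacity bound and Jensen's inequality limit the conditional mutual information to
$$\frac M2\ln\Big(1+\frac{(1+\eta)^2}{1-2\eta}\cdot\frac{\sum_{t\le j}a_t^2}{V}\Big)\le\frac{(1+\eta)^2(1-\varepsilon)}{1-2\eta}\,j\ln(N/k).$$
For small $\eta$, Fano's inequality gives failure probability at least $\varepsilon/2-o(1)$.

**Case $M^*=M_2$.** Take $\mu_t=(1+\eta)\max\{a_t,a_j\}$ and no decoys. The first $j$ outliers then have a common amplitude $h\mu_1$. For small $\eta$,
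$$h\mu_1\sqrt{1+\eta}\le(1-\varepsilon/3)\big(\sqrt{2\ln N}+\sqrt{2\ln j}\big).$$
Hence $h\mu_1\le\tau(j)+\tau(N)$.

Use the perturbation of Lemma 5 with $W=\{1,\dots,j\}$ and shift $-\min\{\tau(j),h\mu_1\}$. If $\pi(t^*)$ is light, that outlier now contributes a vector of norm at most $(1-c)\sqrt{2\ln N}$.

Reveal $t^*$ and all other positions, and subtract their contributions. The key $\pi(t^*)$ is uniform among $N-k+1$ candidates. Let $\mathcal D_i$ be the set of observations on which the decoder is correct if $\pi(t^*)=i$. These sets are disjoint.

Suppose $i$ is light and is the true position. The log-likelihood ratio against pure noise is Gaussian, with mean at most $(1-c)^2\ln N$ and variance at most $2\ln N$. It exceeds $(1-c)\ln N$ with probability $o(1)$. The decoder is therefore correct with probability at most
$$N^{1-c}\,\mathbb P\{Z\in\mathcal D_i\}+o(1).$$

Averaging over $i$, the probability that the key is light and the decoder is correct is $o(1)$. The key is light with probability at least $\eta/2$. So the perturbed experiment fails with probability at least $\eta/2-o(1)$, and Lemma 5 completes this case.

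**Case $M^*=M_3$.** Here $M^*\le8V\ln N/((1-\gamma)a_1)^2$, so (2) gives $V/a_1^2\to\infty$. The inequality $M_3\ge M_2$ gives
$$\sqrt{\ln\kappa}+\sqrt{\ln j}\ge(1-\gamma)\sqrt{\ln N}.$$

Use the outliers of the previous case, together with $D=\lfloor\eta V/a_1^2\rfloor$ decoys. Then $\ln\kappa-\ln D$ is bounded. Let $\Gamma=h\big((1+\eta)a_j-(1-\eta)\gamma a_1\big)$ be the amplitude difference between a weak outlier and a decoy. For small $\eta$,
$$\Gamma\sqrt{1+\eta}\le(1-\varepsilon/3)\big(\sqrt{2\ln\kappa}+\sqrt{2\ln j}\big).$$
Since $2c<\varepsilon(1-\gamma)/3$, it follows that $\Gamma\le\tau(j)+\tau(D)$ for large $N$.

Write $\Gamma=\tau_1+\tau_2$ with $0\le\tau_1\le\tau(j)$ and $0\le\tau_2\le\tau(D)$. As in Lemma 5, lower a random one of the first $j$ outliers by $\tau_1$, and raise an independent random decoy by $\tau_2$.

With probability at least $\eta^2/5$ both keys are light, and then their amplitudes are equal. On this event, exchanging their positions preserves the probability and the observation but changes $O$. So the doubly perturbed experiment fails with probability at least $\eta^2/10$. We remove the perturbations one at a time by Lemma 5, treating the other random index as additional randomness. This leaves a constant failure probability in the original experiment. ∎

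## 6. COST AND CONSEQUENCES

**Updates.** Each column has at most $\ln^3N+1$ nonzeros, so changing one local value takes $O(\log^3N)$ operations. A node joins or leaves by adding or subtracting its sketch.

**Decoding.** Let $\Delta=\max_i|x_i-b|$. By Lemma 2(ii), each run of Algorithm 1 makes $O(\log(N+\Delta^2/V))$ passes. One pass costs $O(p)$ operations per key in the bucket. With probability $1-o(1)$, recovery therefore uses
$$O\big(N\log^3N\cdot\log(N+\Delta^2/V)\big)$$
arithmetic operations. The hidden constant is exponential in $1/\varepsilon$. We make no claim about performance at practical sizes.

**Equal magnitudes.** Let $a_j=a$ for all $j$ and $S=ka^2/V$. Each of the three maxima is attained at $j=k$, because $j/\ln(1+jS/k)$ increases in $j$. This gives (1). The first term of (1) dominates for large $S$, the second for small $S$ and $\gamma$, and the third for $\gamma$ near one.

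For $\theta=1/4$, $\gamma=1/2$ and $S=100$, the threshold is about $0.33\,k\ln N$. For comparison, the OMP guarantee of [9] uses $2k\ln N$ measurements and requires the signal-to-noise ratio to tend to infinity.

**Heavy hitters.** The same results give the leading constant for a standard sketching problem.

**Corollary 1.** *Fix $\gamma\in(0,1)$, and let $\kappa\to\infty$ with $\kappa\le N^{1-\Omega(1)}$. Given $\|x\|\le1$, the task is to report every key with $|x_i|\ge1/\sqrt\kappa$ and no key with $|x_i|\le\gamma/\sqrt\kappa$. The number of non-adaptive linear measurements necessary and sufficient for success probability $1-o(1)$ is*
$$(2+o(1))\,\kappa\,\max\Big\{(\sqrt{\ln N}+\sqrt{\ln\kappa})^2,\ \frac{4\ln\kappa}{(1-\gamma)^2}\Big\}.$$

*Proof.* For the upper bound, apply Theorem 2 with $O=\emptyset$, $b=0$ and $V=1$, ordering the keys by decreasing magnitude. Take $\sigma$ as in the proof of Theorem 1(a). At most $\kappa$ keys are heavy, so each has
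$$|\hat x_i|\ge(1-\eta)/\sqrt\kappa-\sigma\sqrt{\ln\kappa}.$$
Report the keys that reach this value. The bulk estimate in the proof of Theorem 1(a) shows that, for small $\eta$, no key with $|x_i|\le\gamma/\sqrt\kappa$ does.

For the lower bound, take $k=\lfloor\eta_0\kappa\rfloor$, $a_j=1/\sqrt\kappa$ and $V=1-2\eta_0$, for a small constant $\eta_0$. With probability $1-o(1)$, the inputs of Section 5.1 have norm at most one and $O$ is their only valid answer. Apply the bound of Section 5.3 and let $\eta_0\to0$. ∎

## 7. RELATED WORK

### 7.1 Outlier Detection and Data Sketches

Yan et al. [23] introduced the protocol and the unknown-mode formulation studied here. Our proofs do not use their conjectures. Chen and Zhang [4] gave bias-aware versions of CountSketch [3] with $O(k\log N)$ measurements.

For $\ell_2/\ell_2$ sparse recovery, Gilbert et al. [12] and Nakos and Song [16] achieve the optimal order of measurements with sublinear decoding time. Price and Woodruff [18] proved the matching lower bound by treating a Gaussian tail as channel noise, an idea we use in Section 5. These works do not determine leading constants.

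### 7.2 Limits of Support Recovery

This literature mostly studies an exactly sparse vector with independent noise added to the measurements. Wainwright [22] and Scarlett and Cevher [20] give necessary and sufficient conditions for independent Gaussian designs, which match in some regimes.

The closest result is that of Jin, Kim and Rao [14]. They relate support recovery to multiple-access channels and obtain the analogue of $M_1$ as the sharp threshold for fixed $k$, using exhaustive search. The boundary $\sqrt{2\ln N}+\sqrt{2\ln k}$ behind $M_2$ is known when all coordinates are observed directly in Gaussian noise [2]. Theorem 1 allows $k$ to grow polynomially, an arbitrary bulk, and near-linear decoding. Its converse extends the latter boundary to every linear sketch. Lemma 5 adapts the truncated likelihood-ratio method of sparse detection [13].

Among efficient methods, OMP was analyzed by Tropp and Gilbert [21] and by Fletcher and Rangan [9]. Fletcher, Rangan and Goyal [10] come within a constant factor of the optimum when the power profile can be chosen. Ndaoud and Tsybakov [17] correct a preliminary estimate on held-out rows and then threshold it. Our last step follows that pattern, with cross-fitting [5] so that every row contributes.

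### 7.3 Spatial Coupling

Krzakala et al. [15] and Donoho, Javanmard and Montanari [8] used spatially coupled matrices to approach information limits for signals with a known distribution and linear sparsity. Rush, Hsieh and Venkataramanan [19] proved that coupled sparse superposition codes achieve capacity. There the nonzero values are prescribed, and the guarantee is a vanishing fraction of wrong sections.

The banded matrix and the inverse-variance weights in Section 3 come from this line of work. Our analysis handles unknown magnitudes of any dynamic range and recovers every outlier. Coja-Oghlan et al. [6] proved a theorem of the same kind for group testing, matching a converse for all non-adaptive designs with an efficient coupled design.

## 8. CONCLUSIONS

For data concentrated around an unknown mode, with a fixed gap and in the regime (2), exact outlier detection takes $(1+o(1))M^*$ linear measurements. One sparse matrix distribution attains this for every profile of magnitudes, so knowing the profile in advance gains nothing to first order.

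Several questions remain. The regime $M^*=o(k\log N)$ of nearly noiseless data is not covered. The decoder needs the bound $V$, and its running time is near-linear rather than sublinear in $N$. Finally, we count real measurements, and we do not determine the optimal number of bits.
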